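# Testing monotonicity in the rearrangement distance – when is the rate $n^{-1/2}$ attainable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine minimax rates for testing monotonicity of a regression function when alternatives are measured by the Kolmogorov distance between the primitives of the function and of its increasing rearrangement. The alternatives have $s\ge2$ bounded derivatives and are flat of order at most $p\ge s$, in the sense of a margin condition with a sufficiently large constant. For normal errors the rate is $(\sqrt{\log n}/n)^{2s(p+1)/(4sp+s+p)}$ if $p>s$, and $(\log n/n)^{(s+1)/(2s+1)}$ if $p=s$. Hence the rate $n^{-1/2}$ is attainable if and only if $p<3s$. One test without tuning parameters attains all these rates. It needs only four error moments, and its size tends to zero over all increasing functions. For $p>s$, maxima of polynomially many linear statistics lose a power of $n$ if their critical values do not depend on the responses.

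AMS Classification: 62G10, 62G08, 62C20

Keywords and Phrases: isotonic regression, local alternatives, margin condition, minimax separation rate, monotone rearrangements

## 1 Introduction

Given $n$ observations from a nonparametric regression model with regression function $m$, we ask how small a violation of

$$H_0:\ m\text{ is increasing}$$

can be detected. Birke and Neumeyer (2010) test $H_0$ with empirical processes of residuals from the rearranged estimator of Dette, Neumeyer and Pilz (2006). Their statistics estimate distances between $m$ and its increasing rearrangement $m_I$. Under regularity conditions (Lemma 2.1), the distances belonging to their sign and positive part processes are equivalent to

$$D(m)=\sup_{t\in[0,1]}\int_0^t\big(m(x)-m_I(x)\big)\,dx .$$

They derive limit distributions when $m'>0$ on $[0,1]$, and they state that local alternatives $m_I+n^{-1/2}\Delta$ are detected. However, if $m_I'$ is bounded away from zero and $\Delta$ is Lipschitz, these functions are increasing for large $n$. Smooth alternatives can approach $H_0$ only near functions with flat points. We therefore ask how much flatness is compatible with detection at distance $n^{-1/2}$.

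Earlier optimality results concern other distances. Hall and Heckman (2000) and Ghosal, Sen and Van der Vaart (2000) look for local negative trends, and Durot (2003) uses a concave majorant of the cumulative sums. Dümbgen and Spokoiny (2001), Baraud, Huet and Laurent (2005), Akakpo, Balabdaoui and Durot (2014) and Chetverikov (2019) construct multiscale tests that are rate optimal for supremum type criteria. Juditsky and Nemirovski (2002) show that testing in $L^r$-distance is as hard as estimating $m$, up to logarithms. Dette, Kroll and Volgushev (2026) obtain limit laws for rearranged density and copula estimators with flat targets. We are not aware of published minimax results for $D$.

We find the exact order of the separation rate for every integer smoothness $s\ge2$ and every order of flatness $p\ge s$, with lower bounds in the normal model. For two bounded derivatives the picture is as follows.

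- The rate $n^{-1/2}$ is attainable if and only if $p<6$.
- Maxima of polynomially many linear statistics, with critical values not depending on the responses, miss this rate as soon as $p>4$.
- With uniform design, normal errors and nonnegative kernels, the six statistics of Birke and Neumeyer diverge at the strictly increasing function $(x-\frac12)^3$, which has $p=3$.

The closest detection results are those of Cai and Yuan (2014). They test pure noise against a short smooth signal by scanning binned quadratic statistics. In our problem the null hypothesis is infinite dimensional and the alternatives need not be localized. The main step of the upper bound shows that a large value of $D(m)$ forces the existence of an interval on which $m$ is far from increasing while its isotonic projection is nearly constant. On such an interval the isotonic fit absorbs very little noise. The lower bound places the random sign perturbations of Ingster (1993) on a function whose flat points form a Cantor set.

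Section 2 introduces the model and section 3 the test. The minimax results are stated in section 4. Section 5 treats existing tests and section 6 concludes. The proofs are collected in an appendix.

## 2 Model and assumptions

We observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

and use the following conditions.

**(C1)** The $X_i$ are i.i.d. on $[0,1]$ with a density $f_X$ that is bounded away from zero and infinity.

**(C2)** The $\varepsilon_i$ are i.i.d. and independent of the covariates, with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**(C3)** The $\varepsilon_i$ are normal.

Conditions (C1) and (C2) are always in force. Increasing means nondecreasing, and $\lambda$ is Lebesgue measure on $[0,1]$. The rearrangement $m_I$ is the quantile function of $m$ under $\lambda$.

For an integer $s\ge2$ and $L>0$, let $\mathcal H(s,L)$ consist of the functions with absolutely continuous $m^{(s-1)}$ and $\|m^{(j)}\|_\infty\le L$ for $j=1,\dots,s$. We measure flatness by

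$$\omega_m(u)=\sup_{y\in\mathbb R}\lambda\{x:|m(x)-y|\le u\}.$$

For $p>0$ and $M\ge1$ put

$$\mathcal F=\{m\in\mathcal H(s,L):\ \omega_m(u)\le Mu^{1/p}\text{ for all }u>0\},\qquad \mathcal F(\rho)=\{m\in\mathcal F: D(m)\ge\rho\}.$$

This is a margin condition as in Polonik (1995), imposed at all levels. It says that $m_I^{-1}$ is Hölder continuous with exponent $1/p$. A typical admissible flat point is $\operatorname{sign}(x-x_0)|x-x_0|^p$.

The sign and positive part statistics of Birke and Neumeyer estimate $\sqrt n$ times

$$D_\Gamma(m)=\sup_{t\in[0,1]}\Big|\int_0^t\Gamma\big(m(x)-m_I(x)\big)f_X(x)\,dx\Big|,$$

with $\Gamma(z)=F_\varepsilon(0)-F_\varepsilon(-z)$ and $\Gamma(z)=E(\varepsilon_1+z)_+-E(\varepsilon_1)_+$, respectively. Here $F_\varepsilon$ is the error distribution function. Under their assumptions the next lemma covers both choices, provided that $F_\varepsilon'(0)>0$.

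**Lemma 2.1** *Let $f_X$ be Lipschitz. Let $\Gamma$ be strictly increasing with Lipschitz derivative and $\Gamma(0)=0<\Gamma'(0)$. Then $cD\le D_\Gamma\le CD$ on $\mathcal H(s,L)$ for some constants $c,C>0$.*

Under these conditions all rates below also hold for $D_\Gamma$.

## 3 Test statistic

Let $Y_{[1]},\dots,Y_{[n]}$ be the responses ordered by their covariates. Let $\mathcal K_n$ be the set of powers of two in $[n^{3/4},n]$. For $k\in\mathcal K_n$ form the block sums

$$W_{k,j}=\frac1{\sqrt k}\sum_{i=(j-1)k+1}^{jk}Y_{[i]},\qquad j=1,\dots,\lfloor n/k\rfloor .$$

For a set $A$ of consecutive indices write $W_{k,A}=(W_{k,j})_{j\in A}$. For any vector $z$, let $d(z)$ be its Euclidean distance to the cone of increasing vectors. Thus $d(z)^2$ is the residual sum of squares of isotonic regression. Following Rice (1984), put

$$\hat\sigma^2=\frac1{2n}\sum_{i=1}^{n-1}(Y_{[i+1]}-Y_{[i]})^2 .$$

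The test $\varphi_n^*$ rejects $H_0$ if

$$d(W_{k,A})>\hat\sigma\big(\sqrt{|A|}+\sqrt{2\log n}\big)\quad\text{for some pair }(k,A).\tag{3.1}$$

The statistic $d(\cdot)^2$ goes back to order restricted likelihood ratio tests (Robertson and Wegman, 1978). Baraud, Huet and Laurent (2003) apply a distance of this type to partitions of the whole design interval. Akakpo, Balabdaoui and Durot (2014) scan subintervals with a different statistic.

Centering by $\sqrt{|A|}$ treats the isotonic fit as if it used no degrees of freedom. This is wasteful where $m$ rises steeply, which is why we scan over $A$.

## 4 Main asymptotic results

For $p\ge s$ define

$$\delta_n=\begin{cases}\big(\sqrt{\log n}/n\big)^{2/(4+1/s+1/p)},&p>s,\\[2pt] (\log n/n)^{s/(2s+1)},&p=s,\end{cases}\qquad\qquad\rho_n=\delta_n^{1+1/p}.$$

**Theorem 4.1** *Assume (C1) and (C2).*

**(i)** *The supremum of $E_m\varphi_n^*$ over all increasing functions $m$ tends to zero.*

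**(ii)** *For all $s\ge2$, $p\ge s$, $L>0$ and $M\ge1$ there is a constant $C^*$ such that*

$$\sup_{m\in\mathcal F(C^*\rho_n)}E_m(1-\varphi_n^*)\to0 .$$

The matching lower bound constrains a test at only one null function, which does not depend on $n$. It therefore applies even to tests whose level is justified only pointwise.

**Theorem 4.2** *Assume (C1)–(C3) and let $s\ge2$, $p\ge s$, $L>0$. There are constants $M_0,c^*>0$ and a strictly increasing function $m_0$ such that, for $M\ge M_0$, we have $m_0\in\mathcal F$ and every sequence of tests $\varphi_n$ satisfies*

$$\limsup_{n\to\infty}\Big(\inf_{m\in\mathcal F(c^*\rho_n)}E_m\varphi_n-E_{m_0}\varphi_n\Big)\le0 .$$

*The tests may depend on $m_0$, $\sigma$, $f_X$ and the parameters of $\mathcal F$.*

Fix $\alpha\in(0,1)$. Call the rate $n^{-1/2}$ *attainable* if some sequence of tests has asymptotic level at most $\alpha$ at each increasing $m\in\mathcal F$, and has power tending to one along every sequence $m_n\in\mathcal F$ with $\sqrt nD(m_n)\to\infty$.

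**Corollary 4.3** *Assume (C1)–(C3), let $s\ge2$ and $p>0$, and let $M$ be sufficiently large. Then the rate $n^{-1/2}$ is attainable if and only if $p<3s$.*

Indeed, the exponent $2s(p+1)/(4sp+s+p)$ exceeds $1/2$ exactly when $p<3s$. At $p=3s$ we have $\sqrt n\rho_n=(\log n)^{1/4}\to\infty$. The classes with $p<s$ are contained in the class with $p=s$.

**Remark 4.4** The rate has a simple interpretation. An oscillation of height $\delta$ around one level can occupy a length $\delta^{1/p}$, and then contributes $\delta^{1+1/p}$ to $D$. It has about $\delta^{1/p-1/s}$ degrees of freedom and noncentrality $n\delta^{2+1/p}$. The value $\delta_n$ is the point at which a chi-square scan starts to see it.

**Remark 4.5** Excluding flat points from the null hypothesis does not help if the level is to hold uniformly. The function $m_0(x)+x/n$ has a positive derivative on $[0,1]$, and the Kullback–Leibler divergence of its sample distribution from that of $m_0$ is $O(1/n)$. It can therefore replace $m_0$ in the inequality of Theorem 4.2.

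## 5 Comparison with existing tests

Write $Y=(Y_1,\dots,Y_n)$. Call a sequence of tests *of maximum type* if, for some fixed $\kappa$, it rejects exactly when

$$\langle a_l,Y\rangle>t_l\quad\text{for some }l\le n^\kappa .$$

The unit vectors $a_l$ and the thresholds $t_l$ may depend on the covariates and on $\sigma$, but not on $Y$. This covers the known variance versions, on grids of polynomial size, of the tests of Dümbgen and Spokoiny (2001), Durot (2003), Baraud, Huet and Laurent (2005) and Akakpo, Balabdaoui and Durot (2014).

**Theorem 5.1** *For tests of maximum type, Theorem 4.2 remains true with $c^*\rho_n$ replaced by any positive sequence*

$$\tilde\rho_n=o\Big((n\log^2n)^{-\frac{s(p+1)}{p(2s+1)}}\Big).$$

These tests thus lose a power of $n$ for every $p>s$, and they miss the rate $n^{-1/2}$ for $p>2s$. For $s=2$ and $p=5$ their exponent is at most $12/25$, whereas $\varphi_n^*$ attains $24/47$.

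We turn to the statistics of Birke and Neumeyer. Let $\hat m$ be a local linear estimator with bandwidth $h_n$. Their estimator $\hat m_I$ is the quantile function of $\hat m(U)+b_nV$ given the data. Here $U$ is uniform on $[0,1]$, and $V$ is independent of $U$ with a second kernel as its density. We take both kernels to be symmetric, twice continuously differentiable probability densities with support $[-1,1]$. Their bandwidth assumption implies

$$b_n\to0,\qquad nh_n^4\to0,\qquad nh_n^3\to\infty,\qquad \frac{\log n}{nh_nb_n^2}\to0.\tag{5.1}$$

Let $\hat F$ and $\hat F_I$ be the empirical distribution functions of $\hat\varepsilon_i=Y_i-\hat m(X_i)$ and $\hat\varepsilon_{i,I}=Y_i-\hat m_I(X_i)$. Their six processes are

$$\Lambda_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(\hat\chi(\hat\varepsilon_{i,I})-\hat e\big)\mathbf 1\{X_i\le t\}$$

with the following scores and centerings.

| Processes | $\hat\chi(z)$ | $\hat e$ |
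|---|---|---|
| $S_n,\ \tilde S_n$ | $\mathbf 1\{z>0\}$ | $1/2$ or $1-\hat F(0)$ |
| $V_n,\ \tilde V_n$ | $z_+$ | $(\sum_i\hat\varepsilon_i^2/(2\pi n))^{1/2}$ or $n^{-1}\sum_i(\hat\varepsilon_i)_+$ |
| $R_n,\ \tilde R_n$ | $\hat F_I(z)\mathbf 1\{z>0\}$ | $3/8$ or $(1-\hat F(0)^2)/2$ |

**Proposition 5.2** *Let the covariates be uniform, the errors normal and $m(x)=(x-\frac12)^3$. For kernels as above and all bandwidths satisfying (5.1), each of the six statistics $\sup_t|\Lambda_n(t)|$ tends to infinity in probability.*

So the condition $m'>0$ in their Theorem 4.1 cannot be weakened to strict monotonicity. With critical values from the limit distributions, the tests reject this true hypothesis with probability tending to one. We make no claim about their bootstrap critical values.

## 6 Conclusion

In the normal model, whether monotonicity can be tested at distance $n^{-1/2}$ from the increasing rearrangement depends on the ratio of flatness to smoothness. The critical ratio is three, and at this ratio the parametric rate is missed by exactly $(\log n)^{1/4}$. A scan of local isotonic residual sums of squares is rate optimal for all $p\ge s$, with no loss from adaptation.

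We have not determined sharp constants, or exact rates for $p<s$. The threshold in (3.1) was chosen for the asymptotic theory, and we have not studied its small sample behaviour.

## A Proofs

Throughout, $\gamma=1/p\le1/s\le1/2$. Positive constants $c,C$ may change from line to line. They may depend on the model and on $s,p,L,M$, but not on $n$, $m$ or $\delta$. We write $\|\cdot\|_I$ for the norm of $L^2(I)$.

### A.1 The distance

Put $G(t)=\int_0^t(m-m_I)$. Since $\int_0^tm_I$ is the minimum of $\int_Sm$ over sets of measure $t$, we have $G\ge0$ and

$$G(t)\ge\int_Sm-\int_{S'}m\qquad\text{for }S\subset[0,t],\ S'\subset[t,1],\ \lambda(S)=\lambda(S').\tag{A.1}$$

Moreover $\int_0^t(y-m_I)\le\int_0^1(y-m)_+$ for every $y$. Adding $\int_0^t(m-y)$ gives

$$G(t)\le\int_0^t(m-y)_++\int_t^1(y-m)_+ .\tag{A.2}$$

**Proof of Lemma 2.1.** Both $f_X$ and $1/f_X$ are Lipschitz. Integration by parts therefore shows that $\sup_t|\int_0^t(m-m_I)f_X|$ lies between $cD(m)$ and $CD(m)$. By Taylor's formula, $D_\Gamma(m)$ differs from $\Gamma'(0)$ times this supremum by at most $C\int(m-m_I)^2$.

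Let $\beta=\max(-m')_+$. As $\int m^2=\int m_I^2$ and $G(0)=G(1)=0$,

$$\int(m-m_I)^2=2\int mG'=-2\int Gm'\le2\beta D(m).$$

If $\beta>0$, then $m'\le-\beta/2$ on an interval of length $\beta/(2L)$. Applying (A.1) to its two halves gives $D(m)\ge\beta^3/(32L^2)$. Hence $\int(m-m_I)^2\le CD(m)^{4/3}$. This proves the upper bound, because $D\le L$. It also proves the lower bound when $D(m)\le D_0$, for some $D_0>0$.

Rearrangement is a contraction in the supremum norm, so $D$ and $D_\Gamma$ are continuous in that norm. Both are invariant under adding constants. On the compact set $\{m\in\mathcal H(s,L):m(0)=0,\ D(m)\ge D_0\}$ the functional $D_\Gamma$ is positive, and hence bounded away from zero. $\square$

### A.2 Auxiliary results

The first lemma selects the interval on which the test will reject.

**Lemma A.1** *Let $C_1=\sqrt{2M+2}+7$, $0<\delta\le1$ and $m\in\mathcal F(C_1\delta^{1+\gamma})$. There are $w\ge1$, $y\in\mathbb R$, an interval $I$ of length $\ell$ and an increasing function $g$ such that, with $u=w\delta$ and $\mathcal E=\|m-g\|_I^2$,*

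*(a) $g$ minimizes $\|m-\cdot\|_I$ among bounded increasing functions, and $|g-y|\le u$ on $I$;*

*(b) $\mathcal E\ge\delta^{2+\gamma}w^{9/10}$, $\ \ell\le Cu^\gamma$ and $u^2\ell\le Cw^{8/5}\mathcal E$;*

*(c) $\ell=1$ or $\mathcal E\le L^2\ell^5$.*

**Proof of Lemma A.1.** Let $Q(x)=\int_0^xm$, let $\underline Q$ be its greatest convex minorant, and put $g=\underline Q'$. The function $g$ is continuous and increasing, and it is locally constant where $Q>\underline Q$. Choose $t$ with $G(t)=D(m)$ and put $y=g(t)$. For $j\ge0$ define

$$u_j=2^j\delta,\quad I_j=\{|g-y|\le u_j\},\quad \ell_j=\lambda(I_j),\quad \mathcal E_j=\|m-g\|^2_{I_j},\quad e_j=\delta^{2+\gamma}2^{9j/10}.$$

At each point of $I_j$, either $|m-y|\le2u_j$ or $|m-g|>u_j$. Thus $\ell_j\le\omega_m(2u_j)+\mathcal E_j/u_j^2$, and

$$\mathcal E_j\le2e_j\quad\Longrightarrow\quad\ell_j\le(2M+2)u_j^\gamma.\tag{A.3}$$

We have $g\le y$ to the left of $t$ and $g\ge y$ to the right. By (A.2) and the inequality $(a-b)_+\le a^2/(4b)$ for $b>0$,

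$$D(m)\le\int_0^1\big(|m-g|-|g-y|\big)_+\le\sqrt{\ell_0\mathcal E_0}+\sum_{j\ge1}\frac{\mathcal E_j}{4u_{j-1}}.$$

If $\mathcal E_j\le e_j$ for all $j$, the right side is at most

$$\delta^{1+\gamma}\Big(\sqrt{2M+2}+\tfrac12\sum_{j\ge1}2^{-j/10}\Big)<C_1\delta^{1+\gamma},$$

which is a contradiction. As the $\mathcal E_j$ are bounded, there is a largest $j$ with $\mathcal E_j>e_j$. Take $I=I_j$ and $w=2^j$. Then $\mathcal E_j\le\mathcal E_{j+1}\le e_{j+1}\le2e_j$, so (A.3) applies. Also $u^2\ell\le C\delta^{2+\gamma}w^{5/2}\le Cw^{8/5}\mathcal E$. This proves (b).

The function $g$ is not locally constant at an endpoint of $I$ that lies in $(0,1)$. Hence $Q=\underline Q$ at both endpoints of $I$. For bounded increasing $\mu$ it follows that

$$\int_I(m-g)\mu=-\int_I(Q-\underline Q)\,d\mu\le0,$$

with equality for $\mu=g$. This proves (a).

If $\ell<1$, let $x_0\in(0,1)$ be an endpoint of $I$. Then $Q$ has a supporting line from below at $x_0$, so $m'(x_0)\ge0$. Consequently $m(x)+L\ell(x-x_0)$ is increasing on $I$, and (a) gives (c). $\square$

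Let $\Omega_n$ be the event that the covariates are distinct and that their empirical distribution function is uniformly within $n^{-1/3}$ of the true one. Then $P(\Omega_n)\to1$. Put $B_{k,j}=(X_{((j-1)k)},X_{(jk)}]$, where $X_{(0)}=0$.

There are $c_0,C_0>0$ such that the following holds on $\Omega_n$ for large $n$. For $k\in\mathcal K_n$, every block $B_{k,j}$ has length between $c_0k/n$ and $C_0k/n$. The part of $[0,1]$ to the right of the last block has length at most $C_0k/n$. Every interval of length $h\ge n^{-1/4}$ contains at most $C_0nh$ covariates.

Let $v_{k,j}$ be the conditional mean of $W_{k,j}/\sigma$ given the covariates.

**Lemma A.2** *In the setting of Lemma A.1, suppose that $n\delta^{2+\gamma}\ge\log n$. For $n$ larger than a constant, on $\Omega_n$, there is a pair $(k,A)$ such that $v=v_{k,A}$ and $N=|A|$ satisfy*

$$d(v)^2\ge c\,n\delta^{2+\gamma}w^{9/10},\qquad N\le Cw\,\delta^{\gamma-1/s}.$$

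*Moreover, $\|v-\nu\|\le Cd(v)$ for a vector $\nu$ with at most $\lceil w^{4/5}\rceil$ constant pieces. The pair $(k,A)$ does not depend on the errors.*

**Proof of Lemma A.2.** Let $J\subset[0,1]$ be an interval of length $l$. Taylor expansion to degree $s-1$ and equivalence of norms on polynomials give

$$l^r\|(m-y)^{(r)}\|_{L^\infty(J)}\le C\big(l^{-1/2}\|m-y\|_J+l^s\big),\qquad r\in\{0,2\}.\tag{A.4}$$

*Choice of the blocks.* Put $H=\min(\ell,\delta^{1/s})$ and $h_1=\eta Hw^{-1/2}$, where the small constant $\eta\le1/2$ is fixed below. Let $k$ be the smallest element of $\mathcal K_n$ with $h:=k/n\ge h_1$. Then

$$h\le2h_1\qquad\text{or}\qquad h\le2n^{-1/4}.$$

By (b) we have $n\mathcal E\ge\log n$, and then (c) gives $\ell\ge cn^{-1/5}$. In both cases, therefore, $h\le2\eta\ell$ for large $n$.

Let $A=\{j:B_{k,j}\subset I\}$. For small $\eta$ we have $N\ge3$. Furthermore

$$N\le C\ell/h\le C\eta^{-1}w^{1/2}\max(1,\ell\delta^{-1/s})\le C\eta^{-1}w\,\delta^{\gamma-1/s}.$$

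*The distance to the cone.* By the intermediate value theorem, $v_j=\sqrt k\,m(\xi_j)/\sigma$ for some $\xi_j\in B_{k,j}$. Use every second $\xi_j$, $j\in A$, as a node. Consecutive nodes are between $c_0h$ and $3C_0h$ apart, and the extreme nodes are within $3C_0h$ of the ends of $I$.

For $z\in\mathbb R^A$, let $\mathcal Lz$ interpolate the values $z_j$ linearly at the nodes, with the first and last segments continued to the ends of $I$. The linear map $\mathcal L$ takes increasing vectors to increasing functions, and $\|\mathcal Lz\|_I\le C\sqrt h\|z\|$. Let $\tilde m=\mathcal L(\sigma v/\sqrt k)$, and let $\mu$ be the isotonic projection of $v$. By (a),

$$\sqrt{\mathcal E}\le\|m-\mathcal L(\sigma\mu/\sqrt k)\|_I\le\|m-\tilde m\|_I+Cd(v)/\sqrt n.\tag{A.5}$$

The error $|m(x)-\tilde m(x)|$ is at most $Ch^2$ times the essential supremum of $|m''|$ over the points of $I$ within $6C_0h$ of $x$. If $h\le2n^{-1/4}$, this gives $\|m-\tilde m\|_I^2\le C/n\le\mathcal E/4$ for large $n$.

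If $h\le2h_1$, divide $I$ into cells $J$ with lengths in $[H,2H]$. For small $\eta$ we have $6C_0h\le H$, so the error on a cell involves only that cell and its neighbours. By (A.4), the bound $H^s\le u$, (a) and (b),

$$\begin{aligned}\|m-\tilde m\|_I^2&\le Ch^4H\sum_J\|m''\|^2_{L^\infty(J)}\le C(h/H)^4\big(\|m-y\|_I^2+H^{2s}\ell\big)\\&\le C\eta^4w^{-2}(\mathcal E+u^2\ell)\le C\eta^4\mathcal E .\end{aligned}$$

These constants do not depend on $\eta$. Fix $\eta$ so that the last bound is at most $\mathcal E/4$. In both cases (A.5) yields

$$d(v)^2\ge cn\mathcal E,\tag{A.6}$$

and (b) gives the first assertion.

*The vector $\nu$.* In both cases $h^s\le Cu$, since $\delta\ge n^{-1/2}$. By (A.4) with $r=0$, there is a constant $C_2$ such that

$$|m(\xi_j)-y|\le C_2u+Ch^{-1/2}\|m-g\|_{B_{k,j}},\qquad j\in A.$$

Let $\pi$ truncate each coordinate to the interval $(\sqrt k/\sigma)[y-C_2u,\,y+C_2u]$. Then $\|v-\pi v\|^2\le Cn\mathcal E$ and $\|\pi v-\pi\mu\|\le d(v)$.

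Divide this interval into $K=\lceil w^{4/5}\rceil$ equal parts. Round each coordinate of the increasing vector $\pi\mu$ to the midpoint of its part. The result $\nu$ has at most $K$ constant pieces, and

$$\|\pi\mu-\nu\|^2\le CNku^2/K^2\le Cn\ell u^2w^{-8/5}\le Cn\mathcal E .$$

The triangle inequality and (A.6) complete the proof. $\square$

The next argument adapts a device from oracle inequalities for isotonic regression; see Bellec (2018).

**Lemma A.3** *Let $Z$ be standard normal in $\mathbb R^N$ and let $d=d(v)>0$. Suppose that $\|v-\nu\|\le C_3d$ for a vector $\nu$ with at most $K$ constant pieces. Then*

$$P\big(d(v+Z)^2<\|Z\|^2+d^2/2\big)\le128(1+C_3)^2\,\frac{K\log(eN)}{d^2}.$$

**Proof of Lemma A.3.** Let $\Pi$ be the projection onto the cone of vectors that increase within each piece of $\nu$. The isotonic projection of a standard normal vector in $\mathbb R^r$ has expected squared norm $\sum_{i\le r}1/i$ (see Amelunxen, Lotz, McCoy and Tropp, 2014). Hence $E\|\Pi Z\|^2\le K\log(eN)$.

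Let $\mu$ be any increasing vector and put $R=\|v-\mu\|\ge d$. Then $\mu-\nu$ lies in this cone and has norm at most $(1+C_3)R$. Therefore

$$\begin{aligned}\|v+Z-\mu\|^2-\|Z\|^2&=R^2+2\langle Z,v-\nu\rangle-2\langle Z,\mu-\nu\rangle\\&\ge R^2-2|\langle Z,v-\nu\rangle|-2(1+C_3)R\,\|\Pi Z\|.\end{aligned}$$

This is at least $d^2/2$ for all $\mu$ if $|\langle Z,v-\nu\rangle|\le d^2/8$ and $\|\Pi Z\|\le d/(8(1+C_3))$. Markov's inequality for the two squares gives the assertion. $\square$

The last lemma supplies the hypotheses for both lower bounds.

**Lemma A.4** *There are $a,c_1,M_0>0$, a strictly increasing function $m_0$ and a bounded function $\phi$ vanishing outside $(0,1)$ with the following property. For an integer $r\ge1$ put*

$$\ell=3^{-r},\qquad N=2\lceil\ell^{1-p/s}\rceil,\qquad h=\ell/N .$$

*Let $[x_i,x_i+\ell]$, $i=1,\dots,2^r$, be the intervals of stage $r$ in the construction of the middle thirds Cantor set. For $\tau\in\{-1,1\}^N$ put*

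$$\phi_{ij}(x)=ah^s\phi\Big(\frac{x-x_i}h-j+1\Big),\qquad m_{i,\tau}=m_0+\sum_{j=1}^N\tau_j\phi_{ij}.$$

*If $M\ge M_0$, then $m_0\in\mathcal F$ and all $m_{i,\tau}$ belong to $\mathcal F(c_1\ell^{p+1})$.*

**Proof of Lemma A.4.** Note that $4^{-s}\ell^p\le h^s\le\ell^p$.

*The null function.* Let $\mathcal C$ be the Cantor set. Put $\psi=0$ on $\mathcal C$, and on each gap $(x',x'')$ put

$$\psi(x)=\Big(\frac{(x-x')(x''-x)}{x''-x'}\Big)^{p-1}.$$

The expression in brackets lies between $\operatorname{dist}(x,\mathcal C)/2$ and $\operatorname{dist}(x,\mathcal C)$. On the gaps, $|\psi^{(j)}(x)|\le C\operatorname{dist}(x,\mathcal C)^{p-1-j}$ for $j\le s-1$. Since $p\ge s$, the pieces of $\psi$, extended by zero, have uniformly bounded weak derivatives up to order $s-1$. Their supports are disjoint and their sum converges uniformly. Hence $\Psi(x)=\int_0^x\psi$ belongs to $\mathcal H(s,C)$.

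Every interval of length $l$ contains a triadic interval of length at least $l/6$, whose open middle third misses $\mathcal C$. So $\Psi$ increases by at least $cl^p$ on every interval of length $l$. Thus $\Psi$ is strictly increasing and $\omega_\Psi(u)\le Cu^\gamma$. On $[x_i,x_i+\ell]$ it increases by at most $\ell^p$.

Choose $0<\theta\le4^{-s}$ with $\theta\|\Psi^{(s)}\|_\infty\le1/2$, and put $m_0=a\theta\Psi$.

*The perturbation.* Let $b$ be the B-spline of degree $s$ with equidistant knots and support $[0,1]$. Let $\phi$ be a multiple of $b(2x)-b(2x-1)$. Its derivative $\phi^{(s)}$ is a nonzero constant on each of $2(s+1)$ pieces. We take the multiple so large that $|\phi^{(s)}|\ge1$ on these pieces, and that $\{\phi\ge1\}$ and $\{\phi\le-1\}$ both have measure at least $1/4$. For sufficiently small $a$, independent of $r$, the functions $m_0$ and $m_{i,\tau}$ lie in $\mathcal H(s,L)$.

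*The margin condition.* The interval $[x_i,x_i+\ell]$ splits into $2(s+1)N$ pieces on which $m_{i,\tau}^{(s)}$ has constant sign and modulus at least $a/2$. Suppose that $\{|m_{i,\tau}-y|\le u\}$ has measure $l>0$ within one piece. Choose $s+1$ of its points there, at mutual distances at least $l/s$. The divided difference at these points has modulus at least $a/(2\,s!)$ and at most $(s+1)u(s/l)^s$. Hence $l\le Cu^{1/s}$. Since $\gamma\le1/s$,

$$\omega_{m_{i,\tau}}(u)\le\omega_{m_0}(u)+\min(\ell,CNu^{1/s})\le Cu^\gamma+C\ell\min\big(1,(u/\ell^p)^{1/s}\big)\le Cu^\gamma .$$

*The distance.* The perturbation is at least $ah^s$ on a set of measure $\ell/8$ in the left half of $[x_i,x_i+\ell]$. It is at most $-ah^s$ on such a set in the right half. The oscillation of $m_0$ on this interval is at most $a\theta\ell^p\le ah^s$. By (A.1), $D(m_{i,\tau})\ge ah^s\ell/8\ge c_1\ell^{p+1}$. $\square$

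### A.3 Proof of main results

**Proof of Theorem 4.1.** The errors $\varepsilon_{[i]}$, ordered by their covariates, are i.i.d. and independent of the covariates. They have four moments. By Komlós, Major and Tusnády (1976), we may therefore realize them together with independent standard normal variables $\zeta_i$ so that

$$\max_{j\le n}\Big|\sum_{i\le j}(\varepsilon_{[i]}-\sigma\zeta_i)\Big|=o_P(n^{1/4}).$$

We take the covariates independent of both sequences. Then

$$W_{k,j}/\sigma=v_{k,j}+Z_{k,j}+r_{k,j},\qquad\max_{k\in\mathcal K_n}\sum_jr_{k,j}^2\le o_P(n^{1/2})\max_{k\in\mathcal K_n}\frac n{k^2}=o_P(1).\tag{A.7}$$

For each $k$ the $Z_{k,j}$ are independent standard normal variables. The remainders do not depend on $m$.

Let $\nabla\varepsilon$ and $\nabla m$ be the vectors of successive differences of $\varepsilon_{[i]}$ and $m(X_{(i)})$. Then $\|\nabla\varepsilon\|^2/(2n)=\sigma^2+O_P(n^{-1/2})$. If $\nabla m\ne0$, then

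$$2n\hat\sigma^2\ge\|\nabla\varepsilon\|^2-\big\langle\nabla\varepsilon,\nabla m/\|\nabla m\|\big\rangle^2,$$

and the last square has expectation at most $4\sigma^2$. Thus $\hat\sigma\ge\sigma-O_P(n^{-1/2})$ uniformly over all $m$. On $\mathcal H(s,L)$ we have $\|\nabla m\|\le L$, so that $\hat\sigma=\sigma+O_P(n^{-1/2})$ uniformly. Since $|A|\le n^{1/4}$, an error of order $n^{-1/2}$ in $\hat\sigma$ changes the thresholds in (3.1) by $o(1)$.

**(i).** If $m$ is increasing, so is $v_{k,A}$. By (A.7), $d(W_{k,A})/\sigma\le\|Z_{k,A}\|+o_P(1)$, uniformly in $m$, $k$ and $A$. Gaussian concentration gives

$$P\Big(\|Z_{k,A}\|>\sqrt{|A|}+\sqrt{\tfrac32\log n}\Big)\le n^{-3/4}.$$

There are at most $\sum_{k\in\mathcal K_n}(n/k)^2\le2n^{1/2}$ pairs $(k,A)$. A union bound proves (i).

**(ii).** Let $\delta=B\delta_n$, where $B\ge1$ is chosen below, and let $C^*=C_1B^{1+\gamma}$. Put $q=n\delta^{2+\gamma}$ and $N_0=\delta^{\gamma-1/s}$. For large $n$ we have $\delta\le1$ and

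$$q\ge B^2\max\big(\sqrt{N_0\log n},\ \log n\big).\tag{A.8}$$

For $p=s$ this holds because $N_0=1$ and $n\delta_n^{2+\gamma}=\log n$. For $p>s$ it holds because $q^2/N_0=n^2\delta^{4+\gamma+1/s}\ge B^4\log n$ and $N_0/\log n\to\infty$.

Let $m\in\mathcal F(C^*\rho_n)$. Condition on covariates in $\Omega_n$, take $(k,A)$ from Lemma A.2, and write $Z=Z_{k,A}$. That lemma and (A.8) give

$$d(v)^2\ge cqw^{9/10}\ge c'B^2\big(\sqrt{N\log n}+\log n\big),$$

with $c'>0$ independent of $B$. The exceptional probability in Lemma A.3 is at most

$$\frac{Cw^{4/5}\log(CwN_0)}{qw^{9/10}}\le\frac{C\log(eN_0)}q\le\frac C{\sqrt{\log n}}.$$

By Chebyshev's inequality, $\|Z\|^2\ge N-\sqrt{N\log n}$ with probability at least $1-2/\log n$. For sufficiently large $B$ we conclude that

$$d(v+Z)^2\ge N-\sqrt{N\log n}+\tfrac12d(v)^2\ge\big(\sqrt N+2\sqrt{\log n}\big)^2$$

with probability tending to one, uniformly in $m$. Since $d(\cdot)$ is 1-Lipschitz, (A.7) and the bound on $\hat\sigma$ show that (3.1) holds with probability tending to one, again uniformly. $\square$

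**Proof of Theorem 4.2.** For a constant $\eta\in(0,1]$, choose $r$ in Lemma A.4 such that $\eta\delta_n^\gamma/3<\ell\le\eta\delta_n^\gamma$. Then $m_{i,\tau}\in\mathcal F(c^*\rho_n)$ with $c^*=c_1(\eta/3)^{p+1}$. For large $n$ we have $2^r\ge n^{c_2}$, with $c_2>0$ independent of $\eta$. We also have $h\ge n^{-1/4}$ for large $n$, because $\delta_n^{1/s}\ge n^{-2/9}$.

Condition on covariates in $\Omega_n$. The vectors $z_{ij}=(\phi_{ij}(X_1),\dots,\phi_{ij}(X_n))/\sigma$ have disjoint supports, and

$$\|z_{ij}\|^2\le\vartheta:=Cnh^{2s+1}.\tag{A.9}$$

Under $m_0$ the vector $\zeta$ with coordinates $(Y_l-m_0(X_l))/\sigma$ is standard normal. For fixed $i$, the uniform mixture over $\tau$ has likelihood ratio

$$L_i=\prod_{j=1}^Ne^{-\|z_{ij}\|^2/2}\cosh\langle z_{ij},\zeta\rangle .$$

Under $m_0$ the $L_i$ are independent with mean one, and $EL_i^2=\prod_j\cosh(\|z_{ij}\|^2)$. Their average $\bar L$ therefore satisfies

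$$E(\bar L-1)^2\le2^{-r}\exp\big(N\min(\vartheta,\vartheta^2)\big).$$

If $p>s$, then

$$N\vartheta^2\le Cn^2\ell h^{4s+1}\le C\eta\,n^2\delta_n^{4+1/s+\gamma}=C\eta\log n .$$

If $p=s$, then $N=2$ and $N\vartheta\le Cn\ell^{2s+1}\le C\eta\log n$.

Fix $\eta$ with $C\eta\le c_2/2$. Then $E|\bar L-1|\le n^{-c_2/4}$. Hence the average of $E_{m_{i,\tau}}\varphi_n$ over $(i,\tau)$ is at most $E_{m_0}\varphi_n+n^{-c_2/4}+P(\Omega_n^c)$. $\square$

### A.4 Proofs for section 5

**Proof of Theorem 5.1.** We use Nazarov's inequality (see Chernozhukov, Chetverikov and Kato, 2017). If $\xi_1,\dots,\xi_q$ are jointly normal with mean zero and unit variances, then for all real $t_l$ and $\eta>0$,

$$P(\xi_l>t_l-\eta\text{ for some }l)\le P(\xi_l>t_l\text{ for some }l)+\eta\big(\sqrt{2\log q}+2\big).$$

Enlarging $\tilde\rho_n$ if necessary, we may assume that it is at least $1/\log n$ times the rate inside the $o(\cdot)$. In Lemma A.4 take the smallest $\ell=3^{-r}$ with $c_1\ell^{p+1}\ge\tilde\rho_n$. Then $h\ge n^{-1/4}$ for large $n$, and (A.9) holds on $\Omega_n$ with $\vartheta=o(\log^{-2}n)$.

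Condition on covariates in $\Omega_n$ and let $\tau$ be uniformly distributed. Passing from $m_0$ to $m_{1,\tau}$ shifts $\langle a_l,Y\rangle/\sigma$ by $\sum_j\tau_j\langle a_l,z_{1j}\rangle$. By orthogonality, $\sum_j\langle a_l,z_{1j}\rangle^2\le\vartheta$. Hoeffding's inequality shows that, with probability at least $1-1/n$, all the shifts are at most

$$\eta_n=\sqrt{2(\kappa+1)\vartheta\log n}=o\big((\log n)^{-1/2}\big).$$

The average of $E_{m_{1,\tau}}\varphi_n$ is therefore at most

$$E_{m_0}\varphi_n+\eta_n\big(\sqrt{2\kappa\log n}+2\big)+1/n+P(\Omega_n^c)=E_{m_0}\varphi_n+o(1).\qquad\square$$

**Proof of Proposition 5.2.** Write $b=b_n$. By (5.1), $nh_nb^2\to\infty$ and $h_n=o(n^{-1/4})$. Hence

$$\sqrt n\,b^{4/3}\to\infty.\tag{A.10}$$

The standard uniform bound for local linear estimators (Tsybakov, 2009, section 1.6, applied conditionally on the covariates) and (5.1) give

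$$\|\hat m-m\|_\infty=O_P\Big(h_n^2+\sqrt{\log n/(nh_n)}\Big)=o_P(b).$$

Let $q_n$ be the quantile function of $m(U)+bV$. It follows that $\sup_{(0,1)}|\hat m_I-q_n|=o_P(b)$.

*Bias near the flat point.* For fixed $z$ and small $b$,

$$P(m(U)+bV\le bz)=\tfrac12+b^{1/3}H(z),\qquad H(z)=E(z-V)^{1/3},$$

where the real cube root is meant. The function $H$ is odd, strictly increasing and continuously differentiable. Choose $z_0>0$ so small that $\eta=H(z_0)$ satisfies $8\eta^3\le z_0/2$. On

$$J_n=\big[\tfrac12-2\eta b^{1/3},\ \tfrac12-\eta b^{1/3}\big]$$

we have $q_n\le-bz_0$ and $m\ge-bz_0/2$. With probability tending to one, therefore,

$$\hat\varepsilon_{i,I}\ge\varepsilon_i+bz_0/4\qquad\text{whenever }X_i\in J_n.\tag{A.11}$$

*Scores and centerings.* Let $\chi(z)$ be $\mathbf 1\{z>0\}$, $z_+$ or $F_\varepsilon(z)\mathbf 1\{z>0\}$, according to the row of the table. We claim that

$$\hat e=E\chi(\varepsilon_1)+o_P(b),\qquad\|\hat\chi-\chi\|_\infty=o_P(b).\tag{A.12}$$

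The first statement follows from $\max_i|\hat\varepsilon_i-\varepsilon_i|=o_P(b)$ and $n^{-1/2}=o(b)$. The second needs proof only for the ranks.

The distribution function $F$ of $m(U)$ has a density $f$, so $\|F(\cdot-t)-F+tf\|_{L^1(\mathbb R)}=o(|t|)$. Since $V$ is bounded and centered,

$$\int_0^1|q_n-m|=\int_{\mathbb R}|EF(z-bV)-F(z)|\,dz=o(b).$$

Thus there are deterministic functions $r_n$ with $\int_0^1r_n=o(b)$ such that, with probability tending to one, $|\hat\varepsilon_{i,I}-\varepsilon_i|\le r_n(X_i)$ for all $i$. On this event $\hat F_I$ lies between the empirical distribution functions of the two i.i.d. samples $\varepsilon_i\pm r_n(X_i)$. Both are uniformly within $O_P(n^{-1/2})+o(b)$ of $F_\varepsilon$. This proves (A.12).

*Divergence.* Each $\chi$ is increasing, and $E\chi(\varepsilon_1+z)-E\chi(\varepsilon_1)\ge cz$ for small $z>0$. The interval $J_n$ contains $O_P(nb^{1/3})$ covariates. By (A.11) and (A.12), the increment of $\Lambda_n$ over $J_n$ is at least

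$$\frac1{\sqrt n}\sum_{i=1}^n\big(\chi(\varepsilon_i+bz_0/4)-E\chi(\varepsilon_1)\big)\mathbf 1\{X_i\in J_n\}-o_P\big(\sqrt n\,b^{4/3}\big).$$

The first term has mean at least $c\sqrt n\,b^{4/3}$ and variance $O(b^{1/3})$. By (A.10) the increment tends to infinity in probability. $\square$

## B References

N. Akakpo, F. Balabdaoui and C. Durot (2014). *Testing monotonicity via local least concave majorants.* Bernoulli 20, 514–544.

D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp (2014). *Living on the edge: phase transitions in convex programs with random data.* Inf. Inference 3, 224–294.

Y. Baraud, S. Huet and B. Laurent (2003). *Adaptive tests of qualitative hypotheses.* ESAIM Probab. Statist. 7, 147–159.

Y. Baraud, S. Huet and B. Laurent (2005). *Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function.* Ann. Statist. 33, 214–257.

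P. C. Bellec (2018). *Sharp oracle inequalities for least squares estimators in shape restricted regression.* Ann. Statist. 46, 745–780.

M. Birke and N. Neumeyer (2010). *Testing monotonicity of regression functions – an empirical process approach.* Preprint. All references are to the version of April 6, 2010.

T. T. Cai and M. Yuan (2014). *Rate-optimal detection of very short signal segments.* arXiv:1407.2812.

V. Chernozhukov, D. Chetverikov and K. Kato (2017). *Detailed proof of Nazarov's inequality.* arXiv:1711.10696.

D. Chetverikov (2019). *Testing regression monotonicity in econometric models.* Econometric Theory 35, 729–776.

H. Dette, M. Kroll and S. Volgushev (2026). *Limiting properties of monotone rearrangements of estimators when the truth is flat.* arXiv:2608.25811.

H. Dette, N. Neumeyer and K. F. Pilz (2006). *A simple nonparametric estimator of a strictly monotone regression function.* Bernoulli 12, 469–490.

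L. Dümbgen and V. G. Spokoiny (2001). *Multiscale testing of qualitative hypotheses.* Ann. Statist. 29, 124–152.

C. Durot (2003). *A Kolmogorov-type test for monotonicity of regression.* Statist. Probab. Lett. 63, 425–433.

S. Ghosal, A. Sen and A. W. Van der Vaart (2000). *Testing monotonicity of regression.* Ann. Statist. 28, 1054–1082.

P. Hall and N. E. Heckman (2000). *Testing for monotonicity of a regression mean by calibrating for linear functions.* Ann. Statist. 28, 20–39.

Yu. I. Ingster (1993). *Asymptotically minimax hypothesis testing for nonparametric alternatives I–III.* Math. Methods Statist. 2, 85–114, 171–189, 249–268.

A. Juditsky and A. Nemirovski (2002). *On nonparametric tests of positivity/monotonicity/convexity.* Ann. Statist. 30, 498–527.

J. Komlós, P. Major and G. Tusnády (1976). *An approximation of partial sums of independent RV's, and the sample DF. II.* Z. Wahrsch. Verw. Gebiete 34, 33–58.

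W. Polonik (1995). *Measuring mass concentrations and estimating density contour clusters – an excess mass approach.* Ann. Statist. 23, 855–881.

J. Rice (1984). *Bandwidth choice for nonparametric regression.* Ann. Statist. 12, 1215–1230.

T. Robertson and E. J. Wegman (1978). *Likelihood ratio tests for order restrictions in exponential families.* Ann. Statist. 6, 485–505.

A. B. Tsybakov (2009). *Introduction to nonparametric estimation.* Springer, New York.
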